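# MINIMAX ESTIMATION OF THE COMPOSITION OF A LOT WHEN SOME CATEGORIES ARE KNOWN TO OCCUR

Claude

*Autonomous unpublished manuscript*

Rutkowska found the minimax risk of estimating the composition of a lot of $N$ units from a sample of size $n$, under weighted square error plus the cost of sampling. We ask how far this risk can be lowered if certain categories are known to occur in the lot. We assume that the number of categories is fixed, that $n$ and $N-n$ tend to infinity, and that the weights and the mean proportions $q_i$ of her least favourable distribution stay in a compact subset of $(0,\infty)$. Let $q$ be the least $q_i$ among the categories known to occur, and fix $\varepsilon>0$. For $n\le(1-\varepsilon)(4qN)^{2/3}$ the gain is eventually exactly zero. For $n\ge(1+\varepsilon)(4qN)^{2/3}$ it is eventually positive, and we find the asymptotic value of its logarithm.

## 1. Introduction

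Let $k\ge2$, and let $\Theta_M$ be the set of vectors of $k$ non-negative integers with sum $M$. A lot has an unknown composition $U\in\Theta_N$. We draw $n$ units without replacement, $1\le n\le N-2$, and observe their composition $X\in\Theta_n$. The risk of an estimator $f:\Theta_n\to\mathbb R^k$ is

$$R(f,u)=\mathrm E\Big\{\sum_{i=1}^k\big(c_i[f_i(X)-u_i]^2+d_iX_i\big)\,\Big|\,U=u\Big\},$$

where $c_i>0$, and $d_i$ is the cost of examining a unit of category $i$.

We write $(x)_j$ and $[x]_j$ for the rising and falling factorials, and put

$$\sigma=\sqrt{\frac{n(N-n)}{N-1}},\qquad \alpha=\frac{N\sigma}{N-n-\sigma},\qquad g_i=\frac n{N^2}\Big(1+\frac n\sigma\Big)^2d_i,$$

$$q_i=\frac12+\frac{g_i-\gamma}{2c_i},\qquad a_i=\alpha q_i,$$

where $\gamma$ is determined by $\sum q_i=1$. Note that $\alpha\ge\sqrt n$. Throughout the paper all $q_i$ are assumed positive. For equal weights and equal costs, $q_i=1/k$.

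Our starting point is the following result of Rutkowska ([14], Theorem 2 and its proof, in the case $L=k$).

**THEOREM 1.** *The estimator*

$$f_i^0(X)=X_i+(N-n)\frac{X_i+a_i}{n+\alpha}$$

*has a constant risk $C$ on $\Theta_N$. It is minimax, and it is Bayesian for the least favourable distribution $\pi=\pi_N$, where*

$$\pi_M(u)=\frac{M!}{(\alpha)_M}\prod_{i=1}^k\frac{(a_i)_{u_i}}{u_i!}\qquad(u\in\Theta_M).$$

If $U$ is known to lie in a non-empty set $S\subset\Theta_N$, we define the *gain* from this knowledge by

$$\Delta(S)=C-\inf_f\max_{u\in S}R(f,u).$$

Thus $\Delta(S)$ is the largest amount by which $f^0$ can be improved uniformly on $S$. Section 2 bounds it for an arbitrary $S$. Section 3 contains an inequality for polynomials on the integers. The main result is Theorem 3 of Section 4.

## 2. Minimax estimation on a subset of the lots

For a prior distribution $\mu$ of $U$, let $\mu_M$ denote the distribution of the composition of the first $M$ units drawn. Under $\pi$ the successive draws form a Pólya urn scheme. The composition $y$ after $M$ draws has distribution $\pi_M$, and the next unit falls in category $i$ with probability $(y_i+a_i)/(M+\alpha)$.

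Every function on $\Theta_M$ is, in a unique way, a polynomial of degree at most $M$ in the first $k-1$ coordinates. Let $\mathcal H_j^M$ be the space of polynomials of degree at most $j$ which are orthogonal in $L^2(\pi_M)$ to all those of degree less than $j$.

Let $Y$ be the composition of a sample of size $r\le N$, and put $AT(u)=\mathrm E[T(Y)\mid U=u]$. The adjoint of $A:L^2(\pi_r)\to L^2(\pi_N)$ is $A^*P(y)=\mathrm E_\pi[P(U)\mid Y=y]$. The next lemma is classical (cf. [6], [7]). It holds for any positive $a_i$ with sum $\alpha$.

**LEMMA 1.** *For $0\le j\le r$ the operator $A$ maps $\mathcal H_j^r$ onto $\mathcal H_j^N$ and multiplies norms by $\rho_j$, where*

$$\rho_j^2=\prod_{p=0}^{j-1}\frac{(r-p)(N+\alpha+p)}{(N-p)(r+\alpha+p)}.\tag{2.1}$$

*The numbers $\rho_j$ are non-increasing in $j$ and in $\alpha$. For $j>r$ the operator $A^*$ vanishes on $\mathcal H_j^N$.*

**Proof.** If $\nu_1+\dots+\nu_k=j\le r$, then

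$$A\prod_i[y_i]_{\nu_i}=\frac{[r]_j}{[N]_j}\prod_i[u_i]_{\nu_i},\qquad
A^*\prod_i(u_i+a_i)_{\nu_i}=\frac{(N+\alpha)_j}{(r+\alpha)_j}\prod_i(y_i+a_i)_{\nu_i}.\tag{2.2}$$

The first formula gives the hypergeometric factorial moments. The second follows by induction on the number of Pólya draws.

Neither operator raises the degree. Being adjoint, they therefore map $\mathcal H_j^r$ and $\mathcal H_j^N$ into each other. Comparison of the leading terms shows that $A^*A$ and $AA^*$ act on these spaces as multiplication by $\rho_j^2$. The monotonicity is read off from (2.1). The last assertion holds because the range of $A$ consists of polynomials of degree at most $r$. ∎

From now on $r=n+1$. Put

$$H^2(\mu)=\sum_{y\in\Theta_r}\Big(\sqrt{\mu_r(y)}-\sqrt{\pi_r(y)}\Big)^2,\qquad H^2(S)=\min_{\mu(S)=1}H^2(\mu).$$

**THEOREM 2.** *For every non-empty $S\subset\Theta_N$,*

$$\frac{\min_i c_i\,\min_iq_i}{2(n+1)^3}\,H^2(S)\le\frac{\Delta(S)}{(N-n)^2}\le8\max_ic_i\;H^2(S).\tag{2.3}$$

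*If $\Delta(S)=0$, then $f^0$ is the only minimax estimator on $S$.*

**Proof.** Let $\mu$ be a prior distribution on $S$, and let $h=\sqrt{\mu_r/\pi_r}$. For $x\in\Theta_n$ write

$$\kappa_i=\frac{x_i+a_i}{n+\alpha},\qquad h_i=h(x+e_i),\qquad G=\sum_i\kappa_ih_i^2,$$

where $e_i$ is the $i$-th unit vector. Given $Y$, the last unit drawn is a randomly chosen unit of $Y$, whatever the prior distribution. Hence

$$\mathrm P_\mu(X=x,\ Y=x+e_i)=\pi_n(x)\kappa_ih_i^2,$$

and the Bayesian estimate of $U_i$ for $\mu$ is $x_i+(N-n)\kappa_ih_i^2/G$.

The expected risk of $f^0$ is $C$. It exceeds that of the Bayesian estimator by the weighted mean square distance between the two estimators. The minimax theorem applies, since $S$ is finite, the risk is convex in $f$, and the estimates may be confined to $[0,N]^k$. It gives

$$\frac{\Delta(S)}{(N-n)^2}=\min_{\mu(S)=1}\sum_x\pi_n(x)\sum_ic_i\frac{\kappa_i^2(h_i^2-G)^2}{G},\tag{2.4}$$

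where terms with $G=0$ are omitted.

Let $V(x)=G-(\sum\kappa_ih_i)^2$ be the conditional variance of $h(Y)$ given $X=x$, under $\pi$. We have

$$V(x)\le\sum_i\kappa_i(h_i-\sqrt G)^2=2\sqrt G\Big(\sqrt G-\sum_i\kappa_ih_i\Big)\le2V(x).$$

Moreover, $\kappa_iG\le\kappa_i(h_i+\sqrt G)^2\le4G$ and $\kappa_i\ge q_i/(n+1)$. Therefore

$$\frac{\min_iq_i}{n+1}V(x)\le\sum_i\frac{\kappa_i^2(h_i^2-G)^2}{G}\le8V(x).\tag{2.5}$$

Apply Lemma 1 with the sizes $n+1,n$ in place of $N,r$. For these sizes

$$1-\rho_1^2=\frac{\alpha}{(n+1)(n+\alpha)}\ge\frac1{(n+1)^2},$$

so that

$$\frac{\operatorname{Var}_\pi h(Y)}{(n+1)^2}\le\sum_x\pi_n(x)V(x)\le\operatorname{Var}_\pi h(Y).$$

Finally, $\operatorname{Var}_\pi h=1-(\mathrm E_\pi h)^2$ lies between $H^2(\mu)/2$ and $H^2(\mu)$, because $H^2(\mu)=2(1-\mathrm E_\pi h)$. Together with (2.4) and (2.5) this proves (2.3).

If $\Delta(S)=0$, then $\mu_r=\pi_r$ for some $\mu$ on $S$. Every $x$ has positive probability under this $\mu$, and $f^0$ is its only Bayesian estimator. Any other estimator has expected risk greater than $C$. ∎

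## 3. An inequality for polynomials on the integers

By Theorem 2, the gain is zero or small if the mass of $\pi$ outside $S$ can be moved into $S$ while many moments are preserved. The following inequality makes this possible. It is essential that the maximum on its right-hand side is taken over integers only.

**LEMMA 2.** *Fix $0<\varepsilon<1$ and put $\delta=\varepsilon^2/32$. Let the integers $b,N$ and the real number $B$ vary so that $b\to\infty$, $B/b\to\infty$ and $N/B\to\infty$. Put*

$$W(t)=\prod_{j=1}^b\frac{t+j}{t+B}.$$

*Then eventually every real polynomial $Q$ of degree at most $D=(2-\varepsilon)\sqrt{bN}$ satisfies*

$$\max_{0\le t\le\delta b}|Q(t)|W(t)\le e^{-\delta b}\max_{x\in\{0,1,\dots,N\}}|Q(x)|W(x).\tag{3.1}$$

**Proof.** Let $F(t)=Q(t)W(t)W(N-t)$. We may assume that $\max_{[0,N]}|F|=1$.

For $0\le\tau<N$ let $\Gamma(\cdot,z)$ be the Green function, with pole at $z$, of the complement of $[\tau,N]$ in the Riemann sphere. The function $F$ vanishes at $-1,\dots,-b$. Its only possible poles are $\infty$, $-B$ and $N+B$, of orders at most $D$, $b$ and $b$. The maximum principle for subharmonic functions gives

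$$\log|F(\xi)|\le D\,\Gamma(\xi,\infty)+b\,\Gamma(\xi,-B)+b\,\Gamma(\xi,N+B)-\sum_{j=1}^b\Gamma(\xi,-j).\tag{3.2}$$

We first show that $F$ is small near the ends of $[0,N]$. Take $\tau=2\delta b$ and $0\le t\le\delta b$, and put $v=\tau-t$. The function $\zeta(z)=\sqrt{(\tau-z)/(N-z)}$ maps the complement of $[\tau,N]$ conformally onto the right half-plane, with $\zeta(\infty)=1$. For each pole $z$ occurring in (3.2),

$$\Gamma(t,z)=2\operatorname{artanh}\frac{\zeta(t)}{\zeta(z)}.$$

Hence the first term of (3.2) is $2\sqrt{vb}\,(2-\varepsilon+o(1))$. The next two terms are $O(b\sqrt{v/B})=o(\sqrt{vb})$. Further,

$$\sum_{j=1}^b\Gamma(t,-j)\ge2\sqrt v\sum_{j=1}^b(\tau+j)^{-1/2}\ge2\sqrt{vb}\,\big(2-2\sqrt{2\delta}-o(1)\big).$$

Since $2\sqrt{2\delta}=\varepsilon/2$ and $v\ge\delta b$, we obtain $\log|F(t)|\le-(\varepsilon\sqrt\delta-o(1))b$. Thus eventually

$$|F(t)|\le e^{-2\delta b}\qquad(0\le t\le\delta b).\tag{3.3}$$

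By symmetry the same holds on $[N-\delta b,N]$.

Next we show that the maximum of $|F|$ on $\{0,\dots,N\}$ is eventually bounded away from zero, uniformly in $Q$. Suppose that it tends to zero along some sequence. Choose $t_0\in[0,N]$ with $|F(t_0)|=1$. By (3.3) and symmetry we may assume that $\delta b\le t_0\le N/2$.

We use (3.2) with $\tau=0$. Let $\delta b/2\le t\le2N/3$, and let the real number $y$ be bounded. For real $z\notin[0,N]$,

$$\Gamma(t+iy,z)=\left|\operatorname{Re}\int_0^{|y|}\frac{\sqrt{z(z-N)}\;du}{(t+iu-z)\sqrt{(t+iu)(N-t-iu)}}\right|
=\frac{(1+o(1))|y|}{\sqrt{t(N-t)}}\cdot\frac{\sqrt{z(z-N)}}{|t-z|},$$

uniformly in $t$ and $z$. For $z=\infty$ the last factor is replaced by 1. For $z=-B$ and $z=N+B$ it is at most $\sqrt{(N+B)/B}=o(\sqrt{N/b})$. For the zeros we have

$$\sum_{j=1}^b\frac{\sqrt{j(N+j)}}{t+j}\ge\sqrt N\sum_{j=1}^b\Big(\frac1{\sqrt j}-\frac t{\sqrt j\,(t+j)}\Big)\ge2\sqrt N\Big(\sqrt b-1-\sqrt t\arctan\sqrt{b/t}\Big).$$

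Substitution in (3.2) gives

$$\log|F(t+iy)|\le\frac{|y|}{\sqrt{t(N-t)}}\Big\{(-\varepsilon+o(1))\sqrt{bN}+2\sqrt{Nt}\,\arctan\sqrt{b/t}\Big\},$$

and so, eventually,

$$\log|F(t+iy)|\le2\sqrt{\frac N{N-t}}\,\arctan\sqrt{\frac bt}\cdot|y|.$$

The coefficient of $|y|$ is at most $(2+o(1))\arctan\sqrt{2/\delta}$ for $t\le\sqrt{bN}$, and it is $o(1)$ for $t\ge\sqrt{bN}$. It is therefore eventually bounded by a constant $\beta<\pi$ depending only on $\delta$.

By Montel's theorem a subsequence of the functions $F(t_0+z)$ converges locally uniformly to an entire function $\Psi$ with

$$|\Psi(0)|=1,\qquad|\Psi(z)|\le e^{\beta|\operatorname{Im}z|}.$$

We may assume that the fractional part of $t_0$ converges as well. Then $\Psi$ vanishes on a translate of the integers. By Carlson's theorem ([1], Chapter 9), an entire function of exponential type less than $\pi$ which vanishes at the integers is identically zero. This contradicts $|\Psi(0)|=1$.

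To finish, observe that $0<W\le1$ on $[0,N]$. Hence the maximum on the right of (3.1) is bounded away from zero. For $t\le\delta b$ we have $W(N-t)\ge e^{-bB/(N-t)}=e^{-o(b)}$, so by (3.3) the left-hand side is at most $e^{-2\delta b+o(b)}$. ∎

## 4. Minimax estimation when some categories are known to occur

An inspector may know that a category is represented in the lot without knowing by how many units. More generally, let $K$ be a non-empty set of categories, let $l_i\ge1$ $(i\in K)$ be integers, and let

$$S=\{u\in\Theta_N:\ u_i\ge l_i\ \text{ for } i\in K\}.$$

The principal example is $K=\{1,\dots,k\}$ with all $l_i=1$, which says that no category is empty. Put

$$q=\min_{i\in K}q_i,\qquad a=\alpha q,\qquad s=\frac{2\sqrt{aN}}n,$$

and define

$$I(x)=(1+x)\log(1+x)+(1-x)\log(1-x)\quad(0\le x<1),\qquad I(1)=\log4.$$

**THEOREM 3.** *Let $k$ be fixed, and let $n\to\infty$ and $N-n\to\infty$. Suppose that all $c_i$ and $q_i$ stay in a compact subset of $(0,\infty)$, and that $\max_{i\in K}l_i=o(\sqrt n)$.*

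(a) *If $\liminf s>1$, then eventually $\Delta(S)=0$, and $f^0$ is the only minimax estimator on $S$.*

(b) *If $s\le1$, then eventually $\Delta(S)>0$, and*

$$\log\frac1{\Delta(S)}\sim nI(s)+a\log\frac Na.\tag{4.1}$$

*In particular, let $n_0=(4qN)^{2/3}$. Case* (a) *holds if $\limsup n/n_0<1$, and case* (b) *holds eventually if $\liminf n/n_0>1$.*

**Proof.** We begin with some estimates used in both parts. Since $\sigma/(N-n)\le(N-n)^{-1/2}$, we have

$$\alpha\sim\sqrt{\frac{nN}{N-n}},\qquad\alpha\to\infty,\qquad\alpha=o(N).$$

If $n=o(N)$, then $s\sim(n_0/n)^{3/4}$. If $n/N$ is bounded away from zero, then $s\to0$. Passing to subsequences, we obtain the last assertion of the theorem.

All the numbers $a_i$ and $\alpha-a_i$ have the exact order $\alpha$. Both $\alpha$ and $\log N$ are $o(a\log(N/a))$.

Let $w_i(t)=\pi(U_i=t)$. Then

$$w_i(t)=w_i(0)\frac{(a_i)_t}{t!}\prod_{p=0}^{t-1}\frac{N-p}{N-p-1+\alpha-a_i},\qquad w_i(0)=\prod_{p=0}^{N-1}\frac{\alpha-a_i+p}{\alpha+p}.\tag{4.2}$$

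The logarithm of the $p$-th factor of $w_i(0)$ lies between $-a_i/(\alpha-a_i+p)$ and $-a_i/(\alpha+p)$. Hence

$$\log\frac1{w_i(0)}=a_i\log\frac Na+O(\alpha).\tag{4.3}$$

Suppose now that $j\le r$ and $j=xn+O(1)$, where $0\le x\le\min(s,1)$. Then $j=O(\sqrt{aN})=o(N)$. By (2.1),

$$\log\frac1{\rho_j^2}=\sum_{p<j}\log\frac{r+p}{r-p}+\sum_{p<j}\log\frac{r+\alpha+p}{r+p}-\sum_{p<j}\log\frac{N+\alpha+p}{N-p}.$$

Since $I'(x)=\log\frac{1+x}{1-x}$ is increasing, comparison with an integral shows that the first sum is $nI(x)+O(\log n)$. The second lies between $0$ and $\alpha$. The third lies between $0$ and $j(\alpha+2j)/(N-j)=O(\alpha)$. Thus

$$\log\frac1{\rho_j^2}=nI(x)+O(\alpha).\tag{4.4}$$

*Construction of a prior distribution on $S$.* Fix $0<\varepsilon<1$ and put $D=\lfloor(2-\varepsilon)\sqrt{aN}\rfloor$. We shall show that eventually there is a distribution $\mu$ on $S$ such that

$$\mathrm E_\mu P=\mathrm E_\pi P\quad\text{for all polynomials } P \text{ of degree at most } D,\tag{4.5}$$

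$$\mathrm E_\pi\Big(\frac\mu\pi-1\Big)^2\le\exp\Big\{-(1-o(1))\,a\log\frac Na\Big\}.\tag{4.6}$$

Take $i\in K$. Let $b=\lfloor a_i\rfloor-1$, $B=b\log(N/b)$ and $L=\lceil\alpha\rceil$. With $W$ as in Lemma 2, define

$$v_i(t)=w_i(0)\frac{W(t)}{W(0)}\Big(1-\frac tN\Big)^L=w_i(0)\frac{(b+1)_t}{t!}\Big(1+\frac tB\Big)^{-b}\Big(1-\frac tN\Big)^L$$

for $t=0,\dots,N$. This function has three properties:

$$v_i\le w_i,\qquad w_i(t)\le e^{o(b)}v_i(t)\ \ (t<l_i),\qquad v_i\le w_i(0)\Big(\frac{eB}b\Big)^b.\tag{4.7}$$

For the first, use (4.2), the inequality $b+1\le a_i$, and

$$\Big(1-\frac tN\Big)^L=\prod_{p<t}\Big(1-\frac1{N-p}\Big)^L\le\prod_{p<t}\frac{N-p}{N-p+L}.$$

For the second, note that $w_i(t)/v_i(t)\le2^te^{tb/B}(1-t/N)^{-L}$ and $l_i=o(b)$. The third follows from $W\le1$ and $W(0)=b!/B^b$.

Let $Q$ be a polynomial in one variable of degree at most $D$. Eventually $D+L\le(2-\varepsilon/2)\sqrt{bN}$. So Lemma 2, with $\varepsilon/2$ in place of $\varepsilon$, applies to $Q(t)(1-t/N)^L$. With $\delta=\varepsilon^2/128$ it gives

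$$v_i(t)|Q(t)|\le e^{-\delta b}\max_xv_i(x)|Q(x)|\qquad(t\le\delta b).$$

In particular this maximum, unless it is zero, is attained at an integer $x>\delta b\ge l_i$. By (4.7), eventually

$$w_i(t)|Q(t)|\le e^{-\delta b/2}\sum_{x=l_i}^Nv_i(x)|Q(x)|\qquad(0\le t<l_i).\tag{4.8}$$

We now pass to $k$ categories. Let $P$ be a polynomial on $\Theta_N$ of degree at most $D$, and let $u$ be a lot with $u_i=t<l_i$. For $t\le x\le N$ choose at random $x-t$ of the units outside category $i$ and transfer them to category $i$. Call the resulting lot $u^{(x)}$.

The units left outside category $i$ form a random sample of size $N-x$ from the original $N-t$. By the first formula in (2.2), $Q_u(x)=\mathrm E\,P(u^{(x)})$ is a polynomial in $x$ of degree at most $D$. It satisfies $Q_u(t)=P(u)$.

Under $\pi$, given $U_i=x$, the other coordinates have the Pólya distribution of size $N-x$ with parameters $a_j$ $(j\ne i)$. These distributions are consistent under sampling. So if $u$ has distribution $\pi(\cdot\mid U_i=t)$, then $u^{(x)}$ has distribution $\pi(\cdot\mid U_i=x)$. Applying (4.8) to $Q_u$ and averaging over $u$, we get

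$$w_i(t)\,\mathrm E_\pi\big(|P|\,\big|\,U_i=t\big)\le e^{-\delta b/2}\sum_{x=l_i}^Nv_i(x)\,\mathrm E_\pi\big(|P|\,\big|\,U_i=x\big).$$

Put

$$\omega(u)=\frac1{|K|}\sum_{i\in K}\frac{v_i(u_i)}{w_i(u_i)},$$

so that $0\le\omega\le1$. We sum the last inequality over $t<l_i$ and $i\in K$. Since $l_ie^{-\delta b/2}\to0$, eventually $\mathrm E_\pi(|P|1_{S^c})\le\frac12\mathrm E_\pi(|P|\omega)$. Moving the contribution of $S^c$ to the left, we obtain

$$\mathrm E_\pi(|P|1_{S^c})\le\mathrm E_\pi(|P|\,\omega1_S)\qquad(\deg P\le D).\tag{4.9}$$

Thus $P\mapsto\mathrm E_\pi(P1_{S^c})$ is a well-defined functional of norm at most 1 on a subspace of $L^1(S,\omega\pi)$. By the Hahn–Banach theorem there is a function $\varphi$ on $S$ such that $|\varphi|\le\omega$ and

$$\mathrm E_\pi(P1_{S^c})=\mathrm E_\pi(P\varphi1_S)\qquad(\deg P\le D).$$

The measure $\mu=(1+\varphi)1_S\,\pi$ is non-negative and satisfies (4.5). In particular its mass is 1. By (4.9) with $P=1$,

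$$\mathrm E_\pi\Big(\frac\mu\pi-1\Big)^2=\pi(S^c)+\mathrm E_\pi(\varphi^21_S)\le2\,\mathrm E_\pi\omega\le2(N+1)\max_{i\in K}\max_tv_i(t).$$

Since $b\log(eB/b)=o(a\log(N/a))$, inequality (4.6) follows from (4.3) and (4.7).

*Proof of* (a). If $\liminf s>1$ and $\varepsilon$ is small enough, then eventually $D\ge n+1$. The probability of any sample of size $n+1$ is a polynomial in $u$ of degree at most $n+1$. Hence (4.5) gives $\mu_r=\pi_r$, and Theorem 2 yields (a).

*The upper bound on the gain in* (b). Let $s\le1$, so that $D+1\le r$. We have $\mu_r/\pi_r-1=A^*(\mu/\pi-1)$. By (4.5), the function $\mu/\pi-1$ is orthogonal to all polynomials of degree at most $D$. Lemma 1 gives

$$H^2(\mu)\le\mathrm E_\pi\Big(\frac{\mu_r}{\pi_r}-1\Big)^2\le\rho_{D+1}^2\,\mathrm E_\pi\Big(\frac\mu\pi-1\Big)^2.$$

From (2.3), (4.4) and (4.6) we conclude that

$$\Delta(S)\le\exp\Big\{-nI\big((1-\varepsilon/2)s\big)-(1-o(1))\,a\log\frac Na\Big\}.\tag{4.10}$$

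The function $I(x)/x^2$ extends to a positive continuous function on $[0,1]$. Therefore $I((1-\varepsilon/2)s)/I(s)\to1$ as $\varepsilon\to0$, uniformly in $0<s\le1$. This proves one half of (4.1).

*The lower bound on the gain in* (b). Choose $i\in K$ with $a_i=a$, and write $w=w_i$. Eventually $a\ge1$ and $\alpha-a\ge1$. Put $m=\lceil\sqrt{aN}\,\rceil$ and $j=2m-1$. Since $s\le1$, we have $j\le n$, and $j=sn+O(1)$.

The orthogonal polynomial of degree $m$ for the weight $z(t)=(a)_t/t!$ on $\{0,\dots,N\}$ is the Hahn polynomial ([8], Section 9.5)

$$Q_m(t)={}_3F_2(-m,\,m+a,\,-t;\ a,\,-N;\ 1).$$

It satisfies

$$Q_m(0)=1,\qquad Q_m(1)=1-\frac{m(m+a)}{aN}\le-\frac am.$$

Its zeros $t_1<\dots<t_m$ lie in $(0,N)$, and there is an integer strictly between any two of them ([16], Chapter III). Hence $t_1<1$, and all the other zeros exceed 1. Put

$$Z(t)=\prod_{p=2}^m\Big(1-\frac t{t_p}\Big),\qquad P(t)=(t-1)Z(t)^2.$$

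From $Q_m(1)=(1-1/t_1)Z(1)$ and $0<Z(1)\le1$ we get

$$1-t_1\ge\frac a{a+m}\ge\frac1N.$$

The polynomial $P$ has degree $j$, equals $-1$ at $0$, and is non-negative for $t\ge1$. Since $(t-t_1)Z^2=-t_1Q_mZ$, orthogonality gives

$$\sum_{t=0}^Nz(t)P(t)=(t_1-1)\sum_{t=0}^Nz(t)Z(t)^2\le-\frac1N.$$

In other words, $\sum_{t\ge1}z(t)P(t)\le1-1/N$. We have $z(t)\ge1$, and $w(t)\le w(0)z(t)$ by (4.2). It follows that

$$\max_{t\in\{0,\dots,N\}}|P(t)|\le1,\qquad\mathrm E_\pi P(U_i)\le-\frac{w(0)}N,\qquad\mathrm E_\pi P(U_i)^2\le2w(0).\tag{4.11}$$

By (2.2) there is a polynomial $T$ of degree $j$ such that $T(Y_i)$ is an unbiased estimator of $P(U_i)$. It satisfies

$$\mathrm E_\pi T(Y_i)^2\le\frac{2w(0)}{\rho_j^2},\qquad\max_{y\in\{0,\dots,r\}}|T(y)|\le\frac{\sqrt{r+1}}{\rho_j}.\tag{4.12}$$

The first inequality follows from Lemma 1 and (4.11). For the second, apply Lemma 1 to two categories with both parameters equal to 1. The distributions of $U_i$ and $Y_i$ are then uniform, and replacing $\alpha$ by 2 does not decrease $\rho_j$. So the mean of $T^2$ over $\{0,\dots,r\}$ is at most $\rho_j^{-2}$.

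Now let $\mu$ be any prior distribution on $S$, and let $h=\sqrt{\mu_r/\pi_r}$. Since $U_i\ge1$ on $S$, we have $\mathrm E_\mu T(Y_i)=\mathrm E_\mu P(U_i)\ge0$. Using $h^2-1=2(h-1)+(h-1)^2$, the Schwarz inequality, (4.11) and (4.12), we find

$$\frac{w(0)}N\le\mathrm E_\pi\big[T\,(h^2-1)\big]\le\frac{2\sqrt{2w(0)}}{\rho_j}H(\mu)+\frac{\sqrt N}{\rho_j}H^2(\mu).$$

One of the two terms on the right is at least $w(0)/(2N)$. As $\rho_j\le1$, in either case

$$H^2(\mu)\ge\frac{w(0)\rho_j^2}{32N^2}.$$

By (2.3), (4.3) and (4.4),

$$\Delta(S)\ge\exp\Big\{-nI(s)-(1+o(1))\,a\log\frac Na\Big\}.$$

Together with (4.10) this proves (b). ∎

The two terms of (4.1) dominate in different ranges. Since $I(s)\sim s^2$ as $s\to0$, under the assumptions of Theorem 3 we obtain

$$\log\frac1{\Delta(S)}\sim\begin{cases}
nI(\lambda^{-3/4})&\text{if } n/n_0\to\lambda\in(1,\infty),\\[4pt]
4qN/\sqrt n&\text{if } N^{2/3}\ll n\ll N/\log N,\\[4pt]
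\dfrac q2\sqrt{\dfrac{nN}{N-n}}\,\log N&\text{if } n\gg N/\log N \text{ and } \limsup n/N<1.
\end{cases}$$

As $s\uparrow1$ the gain is $4^{-(1+o(1))n}$.

By (4.3) and (4.6), the excluded lots have prior probability $\pi(S^c)=\exp\{-(1+o(1))a\log(N/a)\}$. This describes the gain only in the third range. In the first two the gain is far smaller.

## 5. Remarks

Exact minimax estimators for unrestricted binomial and hypergeometric parameters go back to Hodges and Lehmann [5]. Several categories were treated by Steinhaus [15] and Trybuła [17]. Rutkowska [14] added the cost of sampling, and Wilczyński [18] considered more general quadratic losses.

With equal weights and no costs, Theorem 3 gives the threshold $(4N/k)^{2/3}$. For the hypergeometric problem of [5] this is $(2N)^{2/3}$. Unequal costs move the threshold through $q$.

The closest work on restricted parameters known to us concerns sampling with replacement. Marchand and MacGibbon [10] studied exact minimax estimators of a constrained binomial proportion. Braess and Dette [2] showed that, for square error, the asymptotic minimax risk is unchanged unless a neighbourhood of $1/2$ is excluded, and they extended this to the multinomial distribution.

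Such asymptotic results do not distinguish a zero gain from the gains in (4.1). Moreover, the restriction studied here has no effect in the multinomial model: the risk is continuous, so the assumption $p_i>0$ never changes its supremum. We know of no earlier determination of the threshold or of the gain for a finite lot.

Several tools are borrowed.

- It is classical that a binomial Bayesian estimator depends on the prior distribution only through $n+1$ moments (see [5]).
- Lemma 1 belongs to the theory of multidimensional Hahn polynomials of Karlin and McGregor [6]; see also Khare and Zhou [7].
- The first half of the proof of Lemma 2 follows the method used for incomplete and weighted polynomials (Lorentz [9], Mhaskar and Saff [12]). The difference between discrete and continuous maxima, which the second half has to overcome, was studied for a constant weight by Coppersmith and Rivlin [4] and Rakhmanov [13].
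- The passage from an $L^1$ inequality to a positive quadrature formula is as in Mhaskar, Narcowich and Ward [11].
- Comparing two mixtures with equal moments by an orthogonal expansion is a familiar device; see Cai and Low [3].
- The polynomial $(t-1)Z(t)^2$ comes from Gaussian quadrature.

Gaussian quadrature alone does not prove Theorem 3(a), because its nodes need not be integers and so do not represent lots. That part rests on Lemma 2 and on the transfer of units which leads to (4.9).

Theorem 3 does not decide whether the gain vanishes when $s\to1$ from above. Nor does it cover bounded $N-n$, or the case of [14] in which the least favourable distribution leaves some categories empty with probability one.
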